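# Partially Linear Reduced-rank Autoregressions with Finitely Many Forecast Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Regressing the next $K$ values of a partially linear reduced-rank autoregression on its present value gives another partially linear reduced-rank regression. We ask whether its number of factors can stay bounded as $K$ grows, as it does in the linear case. We assume normal errors and a continuous, stable autoregression function whose range has an interior point. For scalar series, the number of factors is unbounded in every nonlinear threshold, spline, logistic or exponential model. Nevertheless, at every error variance, the functions for which it is bounded approximate every continuous monotone function locally uniformly, and no other function. Some strongly nonlinear models need only two factors. For vector models with one nonlinear index, we give a necessary and sufficient condition that reduces the question to the scalar case, and deduce that no horizon has a linear forecast.

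## 1 Introduction

In the Partially Linear Reduced-rank Regression (PLRR) model of Chan, Li and Tong (2004), a vector response loads on $r_1$ factors, which are linear in the covariate apart from their dependence on $r_2$ indices. Their application has lagged responses among the covariates and concerns prediction one day ahead. A forecaster usually wants a whole path of future values. That path is itself a vector response, so it has two ranks of its own. For a linear autoregression, its number of factors is the dimension of the predictor space of Akaike (1974), and stays bounded however long the path. Can this happen for a nonlinear autoregression?

Multi-step nonlinear forecasts generally require repeated numerical integration (Tong, 1990), and the effect of a longer sampling interval on nonlinearity has been studied by Granger and Lee (1999). The known models with finitely many forecast factors have special structure. They include polynomial transforms of Gaussian series (Granger and Newbold, 1976), polynomial processes (Cuchiero et al., 2012), and chains with transition kernels of finite rank (Gouriéroux and Jasiak, 2001). For deterministic systems, the corresponding object is a finite-dimensional Koopman-invariant space containing the state. Such spaces exist for some triangular polynomial systems, but several isolated attractors are an obstruction (Brunton et al., 2016; Liu et al., 2025). We know of no earlier example with additive normal errors in which a continuous nonlinearity feeds back into its own argument.

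We show that there are many such examples. None of the usual parametric scalar models is among them, yet they come arbitrarily close to every continuous monotone map, including maps with several equilibria. The construction is a fixed-point argument. It rests on the completeness of the eigenfunctions of an operator that is totally positive up to sign but generally not self-adjoint. The classical theory (Pinkus, 1996) counts the zeros of these eigenfunctions, and we supply the completeness.

In §2 we define the ranks of a forecast path and determine its number of nonlinear indices. The main results are stated in §3 and illustrated in §4. Open cases are listed in §5, and the proofs occupy three appendices.

## 2 The Model and the Ranks of Its Forecasts

Let $Y_t$ be an $m$-dimensional series satisfying
$$
Y_t=F(Y_{t-1})+\epsilon_t,\qquad F(y)=C\{Dy+f(By)\}=Ay+g(By), \tag{1}
$$
where $A=CD$, $g=Cf$, and $B$ is $r_2\times m$. For a map $\psi$ on $R^m$, let $\mathrm{Lin}(\psi)$ be the subspace of those $v$ for which some $c_v$ satisfies $\psi(y+tv)=\psi(y)+tc_v$ for all $y$ and $t$. We take $r_2$ to be minimal, so that $\ker B=\mathrm{Lin}(F)$. Affine functions are also called linear below.

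**Condition 1:**

(i) The $\epsilon_t$ are i.i.d. $N(0,\Sigma)$ and independent of the past, with $\Sigma$ positive definite.

(ii) $F$ is continuous, and $\|F(y)\|\le\kappa\|y\|+c$ for some norm, some $0<\kappa<1$ and some $c$.

(iii) The range of $F$ has an interior point in $R^m$.

Part (ii) is the usual drift condition for a stationary solution. Part (iii) forces $r_1=m$, so the reduction of rank studied here is across horizons. For $m=1$, it says only that $F$ is not constant.

Put
$$
\Phi\psi(u)=E\psi(u+\epsilon_t),\qquad P\psi=(\Phi\psi)\circ F.
$$
The $k$-step forecast $\mu_k(y)=E(Y_{t+k}\mid Y_t=y)$ satisfies $\mu_{k+1}=P\mu_k$, with $\mu_0(y)=y$. Let $\mathcal V_K$ be the span of the constants and the components of $\mu_1,\dots,\mu_K$. Allowing an intercept, the regression of $(Y_{t+1},\dots,Y_{t+K})$ on $Y_t$ is a PLRR model with minimal ranks
$$
r_1(K)=\dim\mathcal V_K-1,\qquad r_2(K)=m-\dim\bigcap_{k=1}^K\mathrm{Lin}(\mu_k).
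$$
We call $\sup_K r_1(K)$ the *forecast rank*.

**Theorem 2.1** *Assume Condition 1.*

*(a) $r_2(K)$ is the rank of $(B^T,A^TB^T,\dots,(A^T)^{K-1}B^T)$.*

*(b) Either $r_1(K)$ increases strictly at every $K$, or the forecast rank is finite. In the second case, $F$ is a homeomorphism of $R^m$ whose inverse extends to an entire function.*

The index rank thus depends only on the matrices. The factor rank depends delicately on $f$, and is the subject of the next section.

## 3 Models of Finite Forecast Rank

### 3.1 Models with One Nonlinear Index

Let $r_2=1$, $B=b^T$ and $U_t=b^TY_t$. Write $F^j$ for the $j$-fold iterate of $F$.

**Condition 2:** For some integer $d\ge1$, the function $b^TF^j(y)$ is affine for $0\le j<d$, and $b^TF^d(y)=q(b^Ty)$ for some function $q$.

Let $b_j$ be the slope vector of $b^TF^j$ for $j<d$. Since $b^TF^j(Y_{t+1})=b^TF^{j+1}(Y_t)+b_j^T\epsilon_{t+1}$, Condition 2 gives
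$$
U_{t+d}=q(U_t)+e_t,\qquad e_t\sim N\Big(0,\sum_{j<d}b_j^T\Sigma b_j\Big), \tag{2}
$$
with $e_t$ independent of the series up to time $t$. Put $Qh(u)=Eh\{q(u)+e_t\}$.

**Theorem 3.1** *Assume Condition 1 and $r_2=1$. The forecast rank is finite if and only if Condition 2 holds and some finite-dimensional $Q$-invariant space of continuous functions, of at most linear growth, contains the identity and every component of $g$. In that case, $q$ can be taken nonlinear and strictly monotone, and the scalar model (2), sampled at lag $d$, satisfies Condition 1 and has finite forecast rank.*

**Corollary 3.2** *Under Condition 1 with $r_2=1$, the forecast $\mu_k$ is not affine for any $k\ge1$.*

### 3.2 Scalar Models

Now let $m=1$, with any fixed error variance $\sigma^2>0$.

**Theorem 3.3** *A continuous function on $R$ is a locally uniform limit of functions that satisfy Condition 1 and have finite forecast rank if and only if it is monotone. The approximants can be taken real-analytic, with $|F'|\le1/2$ outside a bounded interval.*

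**Theorem 3.4** *Let $0<\kappa'<\kappa<1$ and $u_0>0$. There is an odd real-analytic bijection $F$ with*
$$
0<F'\le\kappa,\qquad F'(0)=\kappa,\qquad F'\{F^{-1}(u_0)\}=\kappa',
$$
*whose forecast rank is exactly 2. For some $0<\beta<\alpha\le\kappa$, and all $k\ge1$ and $y$,*
$$
\mu_k(y)=\frac{\alpha^k-\beta^k}{\alpha-\beta}\,F(y)-\alpha\beta\,\frac{\alpha^{k-1}-\beta^{k-1}}{\alpha-\beta}\,y. \tag{3}
$$

We add three remarks.

1. Neither theorem requires small noise or weak nonlinearity. In Theorem 3.4, the slope may fall from 0.99 to 0.01 by the time $F$ reaches one standard deviation of the error.

2. By (3), $Y_{t+2}-(\alpha+\beta)Y_{t+1}+\alpha\beta Y_t$ has conditional mean zero given the series up to time $t$. This nonlinear first-order autoregression therefore has the autocovariances of an ARMA(2,1) process.

3. The case $k=2$ of (3) reads $\Phi F+\alpha\beta F^{-1}=(\alpha+\beta)\mu_0$. Without noise, this is a classical iterative functional equation (Nabeya, 1974). With noise it is nonlocal, and we obtain existence but no formula for $F$.

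## 4 Examples

**Parametric models.** Let $m=1$, and suppose that a nonlinear $F$ satisfying Condition 1 agrees on some interval with a function $F_1$ meromorphic in the plane. This covers continuous threshold, spline, rational, logistic and exponential autoregressions. If the forecast rank were finite, $G=F^{-1}$ would be entire, and $F_1\{G(z)\}=z$ would hold throughout the plane. An injective entire function is affine, which is a contradiction. Hence $r_1(K)=K$ for all $K$.

**Several equilibria.** Apply Theorem 3.3 to $2\tanh y$ on $[-3,3]$. A close approximant is increasing, has finite forecast rank, and has finitely many fixed points, at least three in number. Its iterates $F^k$ converge pointwise to a discontinuous function, so they cannot lie in a finite-dimensional space. Here the noise is what makes the rank finite.

**Vector models.** Let $F(y)=(y_2,\dots,y_m,q(y_1))^T$ with any positive definite $\Sigma$. Condition 2 holds with $d=m$, and the variance in (2) is $\mathrm{tr}\,\Sigma$. Choose a nonlinear $q$ from §3.2 for that variance. Then Condition 1 holds with a weighted maximum norm, the forecast rank is finite, and $r_2(K)=\min(K,m)$.

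**Faster growth.** Let $F(y)=(\rho y_1,\ y_1^2-\rho^2y_2)^T$ with $0<\rho<1$. This model has a stationary solution and $r_2=1$, but
$$
\mu_2(y)=(\rho^2y_1,\ \rho^4y_2+\Sigma_{11})^T.
$$
So Corollary 3.2 fails without the growth restriction in Condition 1(ii).

## 5 Conclusion

Under Condition 1, a single-index PLRR autoregression has finitely many forecast factors only when its index follows a monotone scalar autoregression at some lag. Among scalar models, monotonicity is the only obstruction that survives small changes of $F$ on bounded sets.

We have not classified models with $r_2\ge2$, for which the zero counting used below is unavailable. Nor have we treated $r_1<m$ or non-normal errors. It would also be useful to know how fast the rank in Theorem 3.3 must grow as the approximation improves.

## A Proofs of Theorems 2.1 and 3.1

Let $\mathcal L$ be the space of continuous functions of at most linear growth. It is preserved by $\Phi$ and $P$. For $\psi\in\mathcal L$, the function $\Phi\psi$ is entire of order at most 2, because
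$$
|\Phi\psi(u+iv)|\le c(1+\|u\|)\exp(v^T\Sigma^{-1}v/2). \tag{A.1}
$$
The operator $\Phi$ fixes affine functions and commutes with translations. It is injective on $\mathcal L$, as one sees by taking Fourier transforms. Hence $\psi$ inherits any translation invariance of $\Phi\psi$. By analyticity and Condition 1(iii), $P$ is also injective on $\mathcal L$.

**Proof of Theorem 2.1:** (a) If $Bv=0$, then $\mu_{k+1}(y+tv)=\Phi\mu_k\{F(y)+tAv\}$. Therefore
$$
\mu_{k+1}(\cdot+tv)-\mu_{k+1}-tc_v=P\{\mu_k(\cdot+tAv)-\mu_k-tc_v\}.
$$
By injectivity, $v\in\mathrm{Lin}(\mu_{k+1})$ if and only if $Av\in\mathrm{Lin}(\mu_k)$. Since $\mathrm{Lin}(\mu_1)=\ker B$, induction gives $\bigcap_{k\le K}\mathrm{Lin}(\mu_k)=\bigcap_{j<K}\ker BA^j$.

(b) If $\mathcal V_{K+1}=\mathcal V_K$, then $\mathcal V=\mathcal V_K$ is $P$-invariant and contains the components of all forecasts. Being injective, $P$ is a bijection of $\mathcal V$. The components of $P\mu_0$ lie in $\mathcal V$, so those of $\mu_0$ do too, and $\mathcal V$ contains all affine functions.

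Choose $\psi\in\mathcal V^m$ with $P\psi=\mu_0$, and put $G=\Phi\psi$. Then $G\{F(y)\}=y$. Thus $F$ is injective, and it is proper because $G$ has at most linear growth. Its range is open by invariance of domain and closed by properness. Hence $F$ is a homeomorphism with inverse $G$. □

**Proof of Theorem 3.1:** Under Condition 2, $P^d\{h(b^T\cdot)\}=(Qh)(b^T\cdot)$. Given an invariant space $\mathcal H$ as in the statement, consider the affine functions together with $P^j\{h(b^T\cdot)\}$ for $h\in\mathcal H$ and $0\le j<d$. They span a finite-dimensional $P$-invariant space. This proves sufficiency.

Conversely, let the rank be finite, with $\mathcal V$ and $G$ as above. For $v\in b^\perp$ we have $F(y+v)=F(y)+Av$. Since $F$ is injective, $Ab^\perp$ is a hyperplane. Write it as the kernel of a linear form $\ell_1$. Then $G(u+Av)=G(u)+v$, and so
$$
\ell_1\{F(y)\}=q_0(b^Ty),\qquad G(u)=A'u+\gamma\{\ell_1(u)\} \tag{A.2}
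$$
for some function $q_0$, matrix $A'$ and vector function $\gamma$. The function $\gamma$ is entire, not affine, and of at most linear growth on $R$.

Define $\ell_{j+1}=\ell_j\circ G$ for as long as this is affine. Let $d$ be the first $j$ for which $\ell_j\circ G$ is not affine, with $d=\infty$ if there is none. Each $\ell_j$ is nonconstant.

*Claim 1: For every finite $j\le d$, there is a nonaffine $h_j$ with $h_j\circ\ell_j\in\mathcal V$.*

By (A.2), some nonaffine function of $\ell_1$ equals $\Phi\psi$ with $\psi\in\mathcal V$. Then $\psi$ is also a nonaffine function of $\ell_1$, which gives $h_1$. For $j<d$, choose $\psi\in\mathcal V$ with $P\psi=h_j\circ\ell_j$. Then $\Phi\psi=h_j\circ\ell_{j+1}$, and the same reasoning gives $h_{j+1}$.

*Claim 2: $d$ is finite.*

Suppose not. Nonaffine ridge functions in $\mathcal L$ with pairwise nonparallel directions are linearly independent. Indeed, in a linear relation, one can remove all terms but one by differencing along their level hyperplanes. The remaining function is annihilated by all differences of some fixed order. It is thus a polynomial, hence affine.

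By Claim 1, two of the $\ell_j$ therefore have parallel slopes, say $\ell_i=a\ell_j+a'$ with $i<j$. Since $\ell_{l+1}\circ F=\ell_l$, the series $\ell_j(Y_t)$ sampled at lag $j-i$ is a linear Gaussian autoregression with coefficient $a$. We have $|a|<1$, because every orbit of $F$ eventually stays in one fixed ball.

The transition operator $Q_0$ of this autoregression acts invertibly on the finite-dimensional space $\{h:h\circ\ell_j\in\mathcal V\}$. Fix a norm on this space. For $k\ge1$, $Q_0^kh(x)$ is a normal convolution of $h$ evaluated at $a^kx+c_k$. Here the $c_k$ are bounded, and the variances lie in a compact subset of $(0,\infty)$. Hence
$$
|(Q_0^kh)^{(n)}(0)|\le c(n)|a|^{nk}\|h\|.
$$
Apply this to $Q_0^{-k}h_j$, whose norm is at most $M^k\|h_j\|$ for some $M$, and let $k\to\infty$. We get $h_j^{(n)}(0)=0$ whenever $|a|^nM<1$. Since $h_j$ is entire, it is a polynomial, hence affine. This is a contradiction.

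*Claim 3: $\ell_d\circ G$ is a function of $\ell_1$.*

By (A.2), $\ell_d\{G(u)\}=\ell(u)+\gamma_0\{\ell_1(u)\}$, where $\ell$ is a linear form and $\gamma_0$ is entire, nonaffine and of at most linear growth on $R$. Suppose that $\ell$ is not a multiple of $\ell_1$, and take $x=\ell(u)$ and $z=\ell_1(u)$ as two coordinates.

Since $h_d\circ\ell_d\in P\mathcal V$, (A.1) shows that $h_d\{x+\gamma_0(z)\}$ extends to an entire function of $(x,z)$ of finite order. Thus $h_d$ is entire, and $h_d\circ\gamma_0$ has finite order.

Pólya (1926) proved that if a composition of nonconstant entire functions has finite order, then the inner function is a polynomial or the outer one has order zero. The first alternative makes $\gamma_0$ affine. Under the second, $\{h_d(z)-h_d(0)-h_d'(0)z\}/z^2$ has order zero and tends to zero along the real axis. It then vanishes by the Phragmén–Lindelöf principle, so $h_d$ is affine. Both alternatives are impossible.

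To finish, compose Claim 3 with $F$. By (A.2), $\ell_d(y)$ is a function of $q_0(b^Ty)$. Hence $\ell_d$ is an affine function of $b^Ty$, and $q_0$ is injective. Since $\ell_d\circ F^j=\ell_{d-j}$ for $j<d$, Condition 2 holds, with $q$ a nonconstant affine function of $q_0$.

If $q_0$ were affine, the identity $q_0\{b^TG(u)\}=\ell_1(u)$ would make $\ell_d\circ G$ affine. So $q$ is nonlinear and strictly monotone. Choosing $y$ of least norm with $b^Ty=u$ gives $|q(u)|\le\kappa^d|u|+c'$. Finally, $\{h:h(b^T\cdot)\in\mathcal V\}$ is the required $Q$-invariant space. □

## B Eigenfunctions of a Monotone Autoregression

Let $m=1$. After rescaling, take $\sigma=1$, and let $\phi$ be the standard normal density. Throughout this appendix, $F$ is monotone and satisfies Condition 1. Put $\varsigma=1$ if $F$ is nondecreasing and $\varsigma=-1$ otherwise. The letter $c$ denotes positive constants that may change from line to line.

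Let $J$ be the range of $F$, and let $G$ be a right inverse of $F$ on $J$. It is strictly monotone, but may have jumps. Define
$$
Sw(u)=\int\phi(y-u)w\{F(y)\}\,dF(y)=\varsigma\int_J\phi\{G(v)-u\}w(v)\,dv.
$$
Integration by parts gives $\{\Phi(W\circ F)\}'=SW'$. Hence
$$
(\Phi\mu_k)'=S^k1,\qquad\text{forecast rank}=\dim\mathrm{span}\{S^k1:k\ge1\}. \tag{B.1}
$$

For small $\theta>0$, we have $(y-u)^2/2\ge\theta y^2-\theta u^2/(1-2\theta)$. Also $|v|\le\kappa|G(v)|+c$. We can therefore choose $0<\gamma_1<\gamma<\gamma_2<1/4$ such that
$$
\phi\{G(v)-u\}\le c\exp(\gamma_1u^2-\gamma_2v^2). \tag{B.2}
$$
It follows that $S$ is Hilbert–Schmidt on $L^2(e^{-2\gamma u^2}du)$, whose norm we now denote by $\|\cdot\|$. Moreover, $Sw$ is entire, with
$$
|Sw(u+iu')|\le c\|w\|\exp(\gamma_1u^2+u'^2/2). \tag{B.3}
$$

**Lemma B.1** *The operator $S$ has infinitely many nonzero eigenvalues. They are real and algebraically simple, with $|\lambda_1|>|\lambda_2|>\cdots$, and are positive if $\varsigma=1$. The corresponding eigenfunctions satisfy*
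$$
\det\{w_i(u_j)\}_{i,j\le n}\ne0\qquad\text{whenever }u_1<\dots<u_n.
$$

*Proof:* This is the classical argument of Kellogg and Gantmacher; see Pinkus (1996). Restricting the kernel to $J\times J$ does not change the nonzero eigenvalues or their multiplicities. The $n$th exterior power then acts on increasing $n$-tuples in $J$, with kernel $\varsigma^n\det[\phi\{G(v_j)-u_i\}]$. This kernel has one strict sign, because the normal kernel is strictly totally positive.

We use Jentzsch's theorem (Schaefer, 1974, Chapter V). For a compact operator on $L^2$ with an almost everywhere positive kernel, the spectral radius is a positive, algebraically simple eigenvalue that exceeds all others in modulus. Both the operator and its adjoint have positive eigenfunctions for it.

The eigenvalues of the exterior power are the products $\lambda_{i_1}\cdots\lambda_{i_n}$, $i_1<\dots<i_n$. Hence $\lambda_1\cdots\lambda_n$ is real, nonzero and strictly dominant for every $n$, and is positive if $\varsigma=1$. This proves the assertions about eigenvalues. The dominant eigenfunction is $\det\{w_i(u_j)\}$, which has one sign almost everywhere on increasing tuples in $J$. Its integral equation makes it nonzero at every increasing tuple in $R$. □

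Put $\mathcal W_n=\mathrm{span}(w_1,\dots,w_n)$, and normalize $w_1(0)=1$, so that $w_1>0$. A nonzero member of $\mathcal W_n$ has at most $n-1$ real zeros.

These spaces depend continuously on $F$. Suppose that $F_i\to F$ locally uniformly, with common $\varsigma$ and common constants in Condition 1(ii). For almost every $v$, either $G_i(v)\to G(v)$, or $v\notin J$ and the kernel tends to zero. By (B.2), $S_i\to S$ in operator norm. The eigenvalues are simple, so suitably normalized eigenfunctions converge in norm. By (B.3), they also converge locally uniformly.

**Lemma B.2** *If $F$ is also Lipschitz, then $\bigcup_n\mathcal W_n$ is dense in $C(I)$ for every compact interval $I$.*

*Proof:* Take $n\ge2$. Constants below do not depend on $n$.

*Claim 1: $|\lambda_1\cdots\lambda_n|\ge\exp(-cn^2\log n)$.*

Divide a fixed compact interval inside the interior of $J$ into $2n$ equal parts. Let $\mathcal B$ be the product of every second part. For $(u_i),(v_j)\in\mathcal B$, the $u_i$ are bounded and separated by at least $c/n$. So are the $y_j=G(v_j)$, since $F$ is Lipschitz.

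Shift all the $u_i$ and $y_j$ by one constant to make them positive, and expand $e^{u_iy_j}$ as a power series. In the Cauchy–Binet expansion of the determinant, all terms have the same sign. Keeping the first term gives
$$
|\det\{\phi(y_j-u_i)\}|\ge e^{-cn}\,\frac{\prod_{i<j}|u_j-u_i|\,|y_j-y_i|}{\prod_{j<n}j!}\ge\exp(-cn^2\log n).
$$
The spectral radius of a nonnegative kernel is at least its infimum on $\mathcal B\times\mathcal B$ times the volume of $\mathcal B$. This proves the claim.

*Claim 2: For any fixed compact interval $J_1$ of positive length, and all $p\in\mathcal W_n$,*
$$
\int_{J_1}|p|\ge\exp(-cn^2\log^2n)\,\|p\|. \tag{B.4}
$$

Let $\|p\|=1$. On $\mathcal W_n$, the singular values of $S$ are at most $\|S\|$, and their product is $|\lambda_1\cdots\lambda_n|$. Claim 1 thus bounds the inverse of $S$ on $\mathcal W_n$. By (B.3),
$$
|p(u+iu')|\le\exp(a+\gamma_1u^2+u'^2/2),\qquad a=cn^2\log n. \tag{B.5}
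$$
Since $\gamma_1<\gamma$, at least half of $\|p\|^2$ comes from $|u|\le c\sqrt a$. At some such point, $|p|$ exceeds a fixed positive constant.

Write $J_1=[x_1-l,x_1+l]$, and put
$$
M(t)=\max_{|\zeta|=t}\big|p\{x_1+l(\zeta+\zeta^{-1})/2\}\big|,\qquad t\ge1.
$$
For $t_0$ a suitable multiple of $\sqrt a$, the maximum principle and (B.5) give $\log M(t_0)\ge-c$ and $\log M(et_0)\le ca$. By the three-circles theorem, $\log M$ is convex in $\log t$. Therefore
$$
\log\max_{J_1}|p|=\log M(1)\ge-ca\log a.
$$
Finally, (B.5) gives $|p'|\le ce^a$ on $J_1$, and (B.4) follows.

Now suppose that a nonzero finite signed measure $\nu$ on $I$ annihilates every $w_n$. Put $L(y)=\int\phi(y-u)\,\nu(du)$. The eigenvalue equation gives
$$
\int_JL\{G(v)\}p(v)\,dv=0\qquad\text{for all }p\in\textstyle\bigcup_n\mathcal W_n. \tag{B.6}
$$

The function $e^{y^2/2}L(y)$ is the Laplace transform of a nonzero measure of compact support. After multiplication by a suitable exponential, it is bounded in the right half-plane, and likewise in the left one. As in the proof of the Müntz theorem, the Blaschke condition shows that its real zeros satisfy $\sum_{|t_j|\ge1}|t_j|^{-1}<\infty$. Let $n_\rho$ be the number of zeros in $[-\rho,\rho]$, plus 2. Since $\sum1/(j\log j)$ diverges,
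$$
n_\rho\log n_\rho=o(\rho)\qquad\text{along some sequence }\rho\to\infty. \tag{B.7}
$$

On the interval $J_\rho=\{v\in J:|G(v)|\le\rho\}$, the function $L\circ G$ changes sign at most $n_\rho-2$ times. Use the determinant of Lemma B.1, with these points and one variable point as nodes. This gives $p\in\mathcal W_{n_\rho}$ such that $\|p\|=1$ and $(L\circ G)p\ge0$ almost everywhere on $J_\rho$.

We have $L(y)^2\le ce^{-3y^2/4}$, $v^2\le G(v)^2+c$ and $\gamma<1/4$. So (B.6) and the Cauchy–Schwarz inequality yield
$$
\int_{J_\rho}|L\circ G|\,|p|\le\Big[\int_{J\setminus J_\rho}L\{G(v)\}^2e^{2\gamma v^2}dv\Big]^{1/2}\le ce^{-\rho^2/8}.
$$
On the other hand, choose an interior continuity point of $G$ at which $L\circ G\ne0$. It has a fixed neighborhood $J_1$ on which $|L\circ G|$ is bounded below, and $J_1\subset J_\rho$ for large $\rho$. By (B.4) and (B.7), the left side is at least $e^{-o(\rho^2)}$. This contradiction and the Hahn–Banach theorem complete the proof. □

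We also need the approximant to be nonnegative in the tails, in a way that is stable under perturbation of $F$. The tool is the Chebyshev polynomials of a Markov system (Borwein and Erdélyi, 1995, Chapter 3).

**Lemma B.3** *Let $F_*$ satisfy the assumptions of Lemma B.2. Let $I=[-\rho,\rho]$ and $\varepsilon>0$, and let $\xi_0$ be continuous on $R$ and positive for $|u|\ge\rho$. Consider functions $F$ with the same $\varsigma$ and the same constants in Condition 1(ii) as $F_*$. For some $N$, and all such $F$ near $F_*$, there is $\xi_F\in\mathcal W_N(F)$, depending continuously on $F$, with*
$$
|\xi_F-\xi_0|\le\varepsilon\ \text{ on }I,\qquad\xi_F\ge0\ \text{ outside }I. \tag{B.8}
$$
*Nearness and continuity refer to locally uniform convergence.*

*Proof:* Write $|p|_I=\max_I|p|/w_1$. Let $T_j$ be the error in the best approximation of $w_j$ from $\mathcal W_{j-1}$ in this norm, scaled so that $|T_j|_I=1$. By the alternation theorem, $T_j/w_1$ takes the values $\pm1$ alternately at $j$ points of $I$. Thus $T_j$ has $j-1$ zeros between these points and no others. Choose its sign to be positive to the right of $I$. For odd $j$, it is then positive to the left as well. Best approximations are unique, so $T_j$ depends continuously on $F$.

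Two properties hold outside $I$.

First, $|p|\le|p|_I|T_j|$ for every $p\in\mathcal W_j$. Otherwise, take $|p|_I=1$ and a point $x\notin I$ with $|p(x)|>|T_j(x)|$. The nonzero function $T_j-\{T_j(x)/p(x)\}p$ has $j-1$ zeros in $I$ and another at $x$, which is impossible. In particular, $|T_{j+1}|\ge|T_j|\ge w_1$ outside $I$, with equality at $\pm\rho$.

Second, $|T_{j+1}/T_j|$ is nondecreasing as $u$ moves away from $I$ on either side. For $t>1$, each of $T_{j+1}\pm tT_j$ has $j-1$ zeros inside $I$, and so at most one outside. The ratio therefore starts at 1, stays at least 1, and takes each larger value at most once on each side. This gives the monotonicity.

For $F=F_*$, use Lemma B.2 to choose $p\in\mathcal W_n$ with $|p-\xi_0|<\varepsilon/2$ on $I$ and $p>0$ for $\rho\le|u|\le\rho+1$. Choose $\eta>0$ with $\eta w_1<\varepsilon/2$ on $I$. Lemma B.2 and the first property show that $|T_j(\pm(\rho+1))|\to\infty$. So there is an odd $N>n$ with
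$$
\eta T_N>|p|_I|T_n|\qquad\text{at }\pm(\rho+1).
$$
Keep the coefficients of $p$ fixed as $F$ varies. All these strict inequalities concern compact sets, so they persist near $F_*$. The two properties then give $\eta T_N\ge|p|$ for all $|u|\ge\rho+1$. Hence $\xi_F=p+\eta T_N$ satisfies (B.8). □

## C Proofs of Corollary 3.2 and Theorems 3.3 and 3.4

**Proof of Corollary 3.2:** If $\mu_k$ is affine, then $\mu_{k+j}$ is an affine function of $\mu_j$, so the forecast rank is finite. Take $q$ and $d$ from Theorem 3.1. Since $\mu_{kd}$ is affine, the $k$-step forecast of the scalar model (2) is affine. It is nonconstant, because $Q$ is injective.

Rescale that model to unit error variance, and let $S$ be its operator. By (B.1), $S^k1$ is a nonzero constant. On $\mathrm{span}\{S^j1:j\ge0\}$, all eigenvalues of $S$ therefore have the same nonzero modulus. By Lemma B.1, this space is one-dimensional. Thus $(\Phi q)'=S1$ is constant and $q$ is affine, a contradiction. □

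**Proof of Theorem 3.3:** By Theorem 2.1(b), a function of finite forecast rank is monotone, and so is any limit of such functions.

For the converse, it suffices to approximate a $C^1$ function $F_0$ with $\varsigma F_0'>0$ everywhere and $|F_0'|=1/4$ outside a bounded interval. Such functions are dense among the continuous monotone ones. Put
$$
G_0=F_0^{-1},\qquad\xi_0=\varsigma G_0'-2,\qquad2\delta=\min\varsigma G_0'.
$$
Choose $\rho$ so large that $\xi_0=2$ for $|u|\ge\rho$ and that $G_0(I)$, where $I=[-\rho,\rho]$, contains a prescribed compact set. Let $\varepsilon\le\delta$ be small.

For any continuous $\xi$ satisfying (B.8), define
$$
G_\xi(u)=G_0(0)+\varsigma\int_0^u\{2+\xi(x)\}\,dx,\qquad F_\xi=G_\xi^{-1}.
$$
We have $\varsigma G_\xi'\ge\delta$ everywhere, $\varsigma G_\xi'\ge2$ outside $I$, and $|G_\xi-G_0|\le\varepsilon\rho$ on $I$. So each $F_\xi$ is monotone in the direction $\varsigma$ and has Lipschitz constant at most $1/\delta$. Uniformly in $\xi$, it also satisfies
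$$
|F_\xi(y)|\le|y|/2+c,\qquad|F_\xi-F_0|\le\varepsilon\rho/\delta\ \text{ on }G_0(I). \tag{C.1}
$$

Let $\mathcal K$ be the closed convex hull of the $F_\xi$ in $C(R)$, with the topology of locally uniform convergence. Its members share these properties, so $\mathcal K$ is compact. For small $\varepsilon$, (C.1) also shows that they are nonconstant.

Apply Lemma B.3 at each point of $\mathcal K$, and combine finitely many of the resulting selections by a partition of unity. The constraints (B.8) are convex and the spaces $\mathcal W_n(F)$ are nested. We obtain one $N$ and a continuous selection $\xi_F\in\mathcal W_N(F)$ on all of $\mathcal K$ that satisfies (B.8).

The map $F\mapsto F_{\xi_F}$ is continuous from $\mathcal K$ to itself. By the Schauder–Tychonoff theorem it has a fixed point $F$. Its inverse satisfies $G'=\varsigma(2+\xi_F)$, so $F$ is real-analytic and $|F'|\le1/2$ outside a bounded interval. Since $G\circ F$ is the identity,
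$$
1=\{\Phi(G\circ F)\}'=SG'=\varsigma(2\,S1+S\xi_F).
$$
Thus $S1\in\mathrm{span}(1)+\mathcal W_N$, and this space is $S$-invariant. By (B.1), the forecast rank is at most $N+1$. By (C.1), $F$ is as close to $F_0$ on the prescribed set as we wish. □

**Proof of Theorem 3.4:** Put $s=1/\kappa'-1/\kappa$ and $y_0=u_0(1/\kappa+se^{u_0^2/2})$. Let $\mathcal K$ be the set of odd nondecreasing functions with Lipschitz constant at most $\kappa$ and $F(y_0)\ge u_0$. It is nonempty, convex and compact.

For $F\in\mathcal K$, the operator $S$ commutes with reflection. Hence $w_1$ is even and $\mathcal W_3$ is invariant under reflection. Evaluation at $(-u_0,0,u_0)$ is an isomorphism of $\mathcal W_3$ onto $R^3$. The even members of $\mathcal W_3$ therefore form a two-dimensional $S$-invariant space $\mathcal E$.

Let $\xi_F\in\mathcal E$ take the values $(s,0,s)$ at these points. It depends continuously on $F$. It cannot vanish away from 0, since it would then have three zeros. Thus $\xi_F\ge0$.

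We next bound $\xi_F$ on $[0,u_0]$. The even function $\xi_F-sw_1/w_1(u_0)$ vanishes at $\pm u_0$ and nowhere else, and is negative at 0. Also, $w_1(u)e^{u^2/2}$ is even and is the Laplace transform of a positive measure, so it is nondecreasing for $u\ge0$. Consequently,
$$
\xi_F(u)\le s\,w_1(u)/w_1(u_0)\le se^{u_0^2/2},\qquad0\le u\le u_0.
$$
It follows that the inverse of $u\mapsto\int_0^u(1/\kappa+\xi_F)$ belongs to $\mathcal K$. This defines a continuous map of $\mathcal K$ to itself. Let $F$ be a fixed point. Its inverse satisfies $G'=1/\kappa+\xi_F$, which gives the stated slopes and analyticity.

As before,
$$
SG'=1=\kappa G'-\kappa\xi_F.
$$
If $G'\notin\mathcal E$, then $\kappa$ is an eigenvalue of $S$ in addition to those of $\mathcal E$, counting algebraic multiplicity. Since $w_1\in\mathcal E$, Lemma B.1 would give $\kappa<\lambda_1$. But $S1=(\Phi F)'\le\kappa$, and pairing this inequality with the positive adjoint eigenfunction gives $\lambda_1\le\kappa$. Hence $G'\in\mathcal E$, and so $1=SG'\in\mathcal E$.

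Let $\alpha=\lambda_1$ and $\beta$ be the eigenvalues of $S$ on $\mathcal E$, so that $0<\beta<\alpha\le\kappa$. Then $(S-\alpha)(S-\beta)1=0$. By (B.1) and the injectivity of $\Phi$, the function $\mu_2-(\alpha+\beta)\mu_1+\alpha\beta\mu_0$ is constant. It is odd, so it vanishes. Applying powers of $P$ and solving the resulting recursion gives (3). Since $F$ is nonlinear and $\alpha\beta\ne0$, the forecast rank is exactly 2. □
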